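# On Alternation, VC-dimension and Symmetric Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The alternation of a Boolean function counts how often its value can change along a chain of the hypercube. Roy and Sarma showed that the functions of alternation at most $k$ have VC-dimension $\Theta\big(k\binom{n}{\lfloor n/2\rfloor}\big)$ for $k\le\sqrt n$, using a decomposition into monotone functions and an estimate for Dedekind's number. We give a short proof from first principles which needs neither. It also yields the exact value: for every $1\le k\le n$, the VC-dimension is one more than the sum of the $k$ largest binomial coefficients $\binom ni$. This corrects their explicit lower bound, which can include one layer too many. As an application, we obtain the exact VC-dimension of a $k$-fold union, with or without the requirement that the union be disjoint.

## 1 Introduction

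The VC-dimension measures how freely the members of a family of functions can label a set of points. A family $\mathcal F$ of functions $f:\{0,1\}^n\to\{0,1\}$ *shatters* $S\subseteq\{0,1\}^n$ if every labelling $S\to\{0,1\}$ extends to a member of $\mathcal F$. The largest size of a shattered set is denoted by $\mathsf{VC}(\mathcal F)$. This number governs the sample complexity of PAC learning $\mathcal F$ [3].

Order $\{0,1\}^n$ coordinatewise. The *weight* $|x|$ of a point is its number of ones, and *layer* $i$ consists of the points of weight $i$. We write $W=\binom n{\lfloor n/2\rfloor}$ for the size of the largest layer. The monotone functions shatter precisely the antichains, so their VC-dimension is $W$ (Procaccia and Rosenschein [10]; see [2] for general posets).

Alternation allows us to go beyond monotone functions. A *change* in a sequence of bits is a pair of consecutive unequal bits. The *alternation* $\mathsf{alt}(f)$ is the largest number of changes in $f(x_1),\dots,f(x_t)$ over all chains $x_1\prec\dots\prec x_t$. Inserting points into a chain cannot reduce the number of changes, so using only maximal chains gives the same value. Let $\mathcal F_k=\{f\mid \mathsf{alt}(f)\le k\}$. Since $\mathcal F_n$ contains every function, we assume $1\le k\le n$.

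The main result of Roy and Sarma [11, Theorems 2 and 3] is the bound $\mathsf{VC}(\mathcal F_k)=O(kW)$, together with a lower bound by a sum of middle binomial coefficients, which has the same order for $k\le\sqrt n$. Their upper bound counts the whole family. A theorem of Blais *et al.* [1] writes each member of $\mathcal F_k$, up to negation, as a parity of $k$ monotone functions. The Kleitman–Markowsky theorem [8] then bounds the number of monotone functions. Hansel's easier estimate [7] would also do, with a worse constant, but both steps would remain. We avoid both by asking how many points of a shattered set can lie on a chain.

**Our Results:** The proofs below are self-contained.

- **A direct upper bound:** A double count gives $\mathsf{VC}(\mathcal F_k)\le (k+1)W$ (Proposition 1).
- **Exact VC-dimension for alternation $k$:** We show that $\mathsf{VC}(\mathcal F_k)$ is one more than the total size of the $k$ middle layers (Theorem 1). This gives $\Theta(kW)$ for $k\le\sqrt n$ (Corollary 1). It also gives $\mathsf{VC}(\mathcal F_1)=W+1$, which has a separate proof in [11]. The explicit lower bound printed in [11] is false when $n-k$ is positive and even, and follows from Theorem 1 in all other cases (Remark 1).
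- **Application to $k$-fold union:** The $k$-fold union and the $k$-fold disjoint union of $\mathcal F_2$ both have VC-dimension exactly $\mathsf{VC}(\mathcal F_{2k})$ (Theorem 2).

The tools are classical. The double count is that of Lubell [9]. The partition into symmetric chains is due to de Bruijn, Tengbergen and Kruyswijk [4], and summing over it is a standard proof of Erdős's theorem on families without long chains [6]. Padding a function with constants below and above the middle layers appears in [1, 5], and shattering the middle layers is the approach of [11]. What we add is the use of chains to bound the sets shattered by $\mathcal F_k$, and in particular the observation that two disjoint chains compete for the single value $f(0^n)$.

## 2 VC-dimension bound from a single chain

We begin with the upper bound of [11], which takes only a few lines. The next section sharpens it and can be read independently.

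**Proposition 1.** $\mathsf{VC}(\mathcal F_k)\le (k+1)W$.

*Proof.* A shattered set $S$ has at most $k+1$ points on any chain, since labelling $k+2$ such points alternately forces $k+1$ changes. There are $n!$ maximal chains, and a point $x$ lies on $|x|!\,(n-|x|)!\ge n!/W$ of them. Counting the pairs of a point of $S$ and a maximal chain through it gives $|S|\cdot n!/W\le (k+1)\,n!$. ∎

## 3 Exact VC-dimension in terms of alt(f)

In this section we prove the main theorem. A chain is *symmetric* if, for some $j\le n/2$, its points have weights $j,j+1,\dots,n-j$. We use one known fact, whose proof we include.

**Lemma 1 (Symmetric chains [4]).** *The set $\{0,1\}^n$ can be partitioned into symmetric chains.*

*Proof.* For $n=1$ take $0\prec1$. To pass from $n$ to $n+1$, replace each chain $x_j\prec\dots\prec x_{n-j}$ by
$$x_j0\prec\dots\prec x_{n-j}0\prec x_{n-j}1\qquad\text{and}\qquad x_j1\prec\dots\prec x_{n-j-1}1,$$
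discarding the second if it is empty. These chains are symmetric in $\{0,1\}^{n+1}$, and together they contain each $x_i0$ and each $x_i1$ exactly once. ∎

**Theorem 1.** *Let $1\le k\le n$ and $a=\lfloor (n-k)/2\rfloor$. Then*
$$\mathsf{VC}(\mathcal F_k)=1+\sum_{i=a+1}^{a+k}\binom ni .$$

*Proof.* Let $B$ be the union of the layers $a+1,\dots,a+k$. Note that $0^n\notin B$.

**Lower Bound:** We show that $B\cup\{0^n\}$ is shattered. Take any labelling, let $b$ be the label of $0^n$, and let $b'=(b+k)\bmod 2$. Extend the labelling to a function $f$ with value $b$ on the layers below $B$ and value $b'$ on the layers above $B$. Along a maximal chain, $f$ has no more changes than the sequence
$$b,\ c_1,\ \dots,\ c_k,\ b',$$
where $c_1,\dots,c_k$ are the labels the chain meets in $B$. This sequence has at most $k+1$ changes. By the choice of $b'$, their number has the parity of $k$, so it is at most $k$. Hence $f\in\mathcal F_k$.

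**Upper Bound:** Let $S$ be shattered by $\mathcal F_k$. It has the following two properties.

1. *No chain contains $k+2$ points of $S$.* Labelling such points alternately would force $k+1$ changes.
2. *No two disjoint chains contain $k+1$ points of $S$ each.* Otherwise label these points, from the bottom up, by $0,1,0,\dots$ on one chain and by $1,0,1,\dots$ on the other. For any extension $f$, one of the two sequences starts with the value opposite to $f(0^n)$. Its lowest point is therefore not $0^n$, and putting $0^n$ in front of it gives $k+1$ changes.

Take the partition of Lemma 1. By these properties, $|S\cap C|\le\min(|C|,k)$ for each of its chains $C$, except that a single chain may exceed this bound by one.

Now let $C$ have weights $j,\dots,n-j$, and note that $2a+k\le n\le 2a+k+1$. If $j\le a$, then $n-j\ge a+k$, so $C$ meets all $k$ layers of $B$. If $j>a$, then $n-j\le a+k$, so $C\subseteq B$. In both cases $\min(|C|,k)=|B\cap C|$. Summing over the chains gives $|S|\le |B|+1$. ∎

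The asymptotic characterization of [11] follows, with explicit constants.

**Corollary 1.** *For $1\le k\le n$ we have $\big(1-\frac{k^2}{2n}\big)kW\le\mathsf{VC}(\mathcal F_k)\le kW+1$. In particular, $kW/2\le \mathsf{VC}(\mathcal F_k)\le kW+1$ for $k\le\sqrt n$.*

*Proof.* Each of the $k$ indices in Theorem 1 satisfies $|i-n/2|\le k/2$. For such $i$, the coefficient $\binom ni$ lies between $\big(1-\frac{k^2}{2n}\big)W$ and $W$ (see Appendix A.1). ∎

**Remark 1.** Theorem 3 of [11] states the lower bound $\sum_{i=(n-k)/2}^{(n+k)/2}\binom ni$. If $n-k$ is odd, the integers in this range are $a+1,\dots,a+k$, and Theorem 1 improves the bound by one. If $k=n$, both expressions equal $2^n$.

If $n-k$ is positive and even, the range also includes $a\ge1$. The stated bound then exceeds the true value by $\binom na-1>0$. For example, when $n=4$ and $k=2$ it gives $14$, whereas $\mathsf{VC}(\mathcal F_2)=11$. Indeed, the three middle layers contain the disjoint chains $1000\prec1100\prec1110$ and $0001\prec0011\prec0111$, so they are not shattered. The argument in [11] extends a labelling by zeros and omits the changes on entering and leaving the middle layers. By Corollary 1, its asymptotic conclusion is unaffected.

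## 4 Application to k-fold Disjoint Union

In this section we identify a function $f$ with the set $f^{-1}(1)$. Let $\mathcal U_k$ be the family of unions of $k$ members of $\mathcal F_2$, and let $\mathcal D_k$ be the family of unions of $k$ pairwise disjoint members. Roy and Sarma [11, Section 4] show that these families have VC-dimension $\Theta(kW)$ for $k=O(\sqrt n)$. The functions constructed above give the exact value.

**Theorem 2.** *For $1\le k\le n/2$, we have $\mathsf{VC}(\mathcal D_k)=\mathsf{VC}(\mathcal U_k)=\mathsf{VC}(\mathcal F_{2k})$.*

*Proof.* Whenever $g_1\vee\dots\vee g_k$ changes along a chain, so does some $g_i$. Hence $\mathcal D_k\subseteq\mathcal U_k\subseteq\mathcal F_{2k}$. It remains to show that $\mathcal D_k$ contains every function $f$ built in the lower bound of Theorem 1, with $2k$ in place of $k$. Such an $f$ has a constant value $b$ outside the layers $a+1,\dots,a+2k$, where $a=\lfloor (n-2k)/2\rfloor$.

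For $1\le i<k$, let $P_i$ be the union of the layers $a+b+2i-1$ and $a+b+2i$. Let $P_k$ be the rest of the cube. Then $f$ is the disjoint union of the sets $g_i=f\cap P_i$.

- **Case 1:** $i<k$ or $b=0$. The ones of $g_i$ lie in two adjacent layers, so they are consecutive on every maximal chain.
- **Case 2:** $i=k$ and $b=1$. On a maximal chain, the zeros of $g_k$ occupy the weights $a+2,\dots,a+2k-1$, and possibly one or both of $a+1$ and $a+2k$. So they are consecutive.

In both cases $\mathsf{alt}(g_i)\le2$. ∎

Since $\mathsf{VC}(\mathcal F_k)$ is nondecreasing in $k$, Corollary 1 shows that the common value in Theorem 2 is $\Theta(kW)$ for $k=O(\sqrt n)$. This is $\Theta(dk)$, where $d=\mathsf{VC}(\mathcal F_2)$.

## A Appendix

### A.1 Binomial Coefficients near the Middle

**Claim.** *For $0\le i\le n$, we have $\binom ni\ge\big(1-\frac2n(\frac n2-i)^2\big)W$.*

*Proof.* By symmetry we may assume $i\le m=\lfloor n/2\rfloor$. For $0\le j<m$,
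$$\binom n{j+1}-\binom nj=\binom n{j+1}\frac{n-2j-1}{n-j}\le\frac{2W}{n}\left[\Big(\frac n2-j\Big)^2-\Big(\frac n2-j-1\Big)^2\right].$$
Summing over $j=i,\dots,m-1$ gives $W-\binom ni\le\frac{2W}n\big(\frac n2-i\big)^2$. ∎
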